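# THE RENEWAL DECISION PROBLEM WITH FINITE SUPPLIES IS HARD WITHOUT A FULL REBATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spares with known prices and exponential lifetimes are installed one after another to keep a system running for a fixed time. Derman, Lieberman and Ross found policies of least expected cost when all supplies are unlimited. They also solved the problem for arbitrary supplies when the price of the last component is refunded in full. We show that the full refund cannot be reduced.

For every fixed rational refund fraction $0\le\rho<1$, it is #P-hard to compute the minimal expected cost, or to choose the first component, within a tolerance given in binary. This holds with one category in unlimited supply and the others in finite supply. In the same setting, every optimal policy may need exponentially many critical times, counted over the stocks that it reaches. With no refund, three unlimited categories and a finite stock of other spares, it is NP-hard to decide whether a given category is of any use.

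## 0. Statement of Problem

A system is to be kept running for one unit of time, and a spare is installed at the start and after every failure. A spare of category $j$ costs $C_j>0$ and has an exponential lifetime of rate $\lambda_j>0$, independently of all others. At least one category is unlimited. The spares of the limited categories form a finite *stock* $S$. A fraction $\rho$ of the price of the component working at the end is refunded. Prices and rates are rationals written in binary, and the stock is listed spare by spare.

Let $V(S,u)$ be the minimal expected further cost when a spare is needed at *elapsed* time $u$. Put $P_\lambda g(u)=\int_u^1\lambda e^{-\lambda(v-u)}g(v)\,dv$. Then $V=\min_jQ_j$ over the available categories, where

$$Q_j(S,u)=C_j\big(1-\rho e^{-\lambda_j(1-u)}\big)+P_{\lambda_j}V(S-j,\cdot)(u),\tag{1}$$

and $S-j=S$ if $j$ is unlimited. A policy is optimal exactly when it almost surely chooses minimizers in (1).

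Derman, Lieberman and Ross [4] showed that with unlimited supplies and $\rho=0$ an optimal policy needs fewer critical times than there are categories. With arbitrary supplies and $\rho=1$, they showed that one should always take the smallest available $\lambda_jC_j$. For finite supplies and $\rho=0$ they treated two categories, one of them a single spare. Smith [11] proved their conjecture on which categories can be discarded when supplies are unlimited. The unlimited model has since been extended to random horizons [5] and to phase-type lifetimes [2], and Jiang and Zhao [7] gave an approximation scheme for more general lifetimes.

If arbitrary life distributions are allowed, the problem contains the knapsack problem. That says little about exponential lifetimes, which make several NP-hard scheduling problems easy [10]. Moseley, Pruhs, Uetz and Zhou [9] recently proved #P-hardness for stochastic scheduling on parallel machines, and Teng and Yang [12] proved it for the prophet secretary problem. Both use distributions with at most two values. We know of no earlier hardness result for the exponential model of [4].

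In Section 1 we show that a problem with nearly identical components behaves like a sequential assignment problem. In Section 2 we construct a stock that records a subset sum, and obtain exponentially many critical times (Theorem 1). In Section 3 we prove that the minimal cost and the first decision are #P-hard to find within a tolerance given in binary (Theorems 2 and 3). These three theorems hold for every fixed rational $\rho\in[0,1)$, with one unlimited category. In Section 4 we take $\rho=0$ and three unlimited categories, and prove that deciding whether a category is needed is NP-hard (Theorem 4).

## 1. Nearly Identical Components

Fix a rational $\rho\in[0,1)$. Each construction below starts from an input of length $L\ge2$ and uses a small number $\delta$. We write $O(y)$ for a quantity of absolute value at most $2^{p(L)}y$, and $\Omega(y)$ for one that is at least $2^{-p(L)}y$. The polynomial $p$ does not depend on $\delta$, the stock or the time.

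We take $\delta=2^{-L^q}$, with the constant $q$ so large that $O(\delta)<\Omega(1)$ in each of the finitely many comparisons below. A second number $\varepsilon\le\delta^3$ will be fixed in Section 2. Write $P=P_\delta$ and

$$x(u)=(e^{\delta u}-1)/\delta,\qquad\text{so that}\quad u\le x(u)\le u+\delta u^2 .$$

Consider the following *assignment problem*. Points occur in $(0,1)$ as a Poisson process of rate $\delta$. Each spare $j$ in the stock has a *slope* $a_j$ and an *offset* $\gamma_j$, both in $[-1,1]$. At a point $u$ one may use up a spare $j$ and earn $a_jx(u)+\gamma_j$. One may instead *pass*, an action with slope and offset zero that leaves the stock unchanged.

Let $Y(S,u)$ be the maximal expected earnings from the points after $u$. Then

$$Y=PZ,\qquad Z(S,u)=\max_j\{a_jx(u)+\gamma_j+Y(S-j,u)\}.$$

No reward exceeds 3, so $0\le Y\le3\delta$ and $0\le Z\le4$.

The *associated renewal problem* has an unlimited *standard* category, with price 1 and rate $\delta$, which corresponds to passing. For each spare $j$ solve

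$$\alpha_j+\rho\beta_j=a_je^\delta/\delta,\qquad \alpha_j+\beta_j=a_j/\delta-\gamma_j.\tag{2}$$

This is possible because $\rho\ne1$, and it gives $\alpha_j,\beta_j=O(1/\delta)$. Round both to rationals, with error at most $\varepsilon$, and put

$$\lambda_j=\delta/(1-\varepsilon\alpha_j),\qquad C_j=1+\varepsilon\beta_j.$$

Let $V_0(u)=1-\rho+\delta(1-u)$, the expected cost of using only standard spares.

**Proposition 1:** For every stock, time and available action,

$$V_0(u)-Q_j(S,u)=\varepsilon\,[a_jx(u)+\gamma_j+Y(S-j,u)]+O(\varepsilon^2/\delta).$$

Hence $V=V_0-\varepsilon Z+O(\varepsilon^2/\delta)$. This remains true if unlimited categories with price $1+O(\varepsilon^2)$ and rate $\delta+O(\varepsilon^2)$ are added and are counted as passing.

Proof: By (1), $V_0-Q_j=G_j+P_{\lambda_j}\big(V_0-V(S-j,\cdot)\big)$, where direct integration gives

$$G_j(u)=\frac{\delta}{\lambda_j}-C_j+\Big(1-\rho+\rho C_j-\frac{\delta}{\lambda_j}\Big)e^{-\lambda_j(1-u)}.$$

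For an unlimited category $G_j=O(\varepsilon^2/\delta)$. For a spare of the stock, $\lambda_j=\delta+O(\varepsilon)$, and (2) gives

$$G_j(u)=\varepsilon\big[-\alpha_j-\beta_j+(\alpha_j+\rho\beta_j)e^{-\lambda_j(1-u)}\big]=\varepsilon[a_jx(u)+\gamma_j]+O(\varepsilon^2/\delta).$$

Also $P_{\lambda_j}Z=Y+O(\varepsilon)$. Let $E$ be the supremum of $|V_0-V-\varepsilon Z|$ over stocks and times, which is finite. The operator $P_{\lambda_j}$ has norm at most $2\delta$, so the error in the asserted formula is at most $O(\varepsilon^2/\delta)+2\delta E$. Maximizing over $j$ shows that $E$ obeys the same bound. Thus $E=O(\varepsilon^2/\delta)$. Q.E.D.

## 2. A Finite Supply Model with Many Critical Times

Let $n\le3L$. Suppose we are given weights $w_1,\dots,w_n$, each both $O(1)$ and $\Omega(1)$, and a target $B=O(1)$. Put

$$m=2n+20,\quad d=\frac1{n+1},\quad \omega=\delta^{m+n+1},\quad \eta=\delta^3\omega,\quad \varepsilon=\delta^{m^2}.$$

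We call $[0,\omega+\eta]$ the *window*.

Let $\sigma_k=P^kx$ and $s_k=\sigma_k(0)$. Thus $\sigma_k(u)$ is the expected value of $x$ at the $k$th point after $u$, counted as zero if there is no such point. The gamma density and the identity $\sigma_k'=\delta(\sigma_k-\sigma_{k-1})$ give, for $1\le k\le3m$,

$$0\le\sigma_k\le\delta^k,\qquad s_k=\frac{k\,\delta^k}{(k+1)!}\big(1+O(\delta)\big),\qquad \sigma_k(u)=s_k+O(u\delta^k).\tag{3}$$

Define

$$p_i=1-id,\qquad g_i=d\sum_{k=i}^ns_{m+k},\qquad \xi_l=\frac{\eta w_l}{s_{m+l-1}-s_{m+l}}.$$

By (3), $\xi_l$ is both $O(\delta^{n+5-l})$ and $\Omega(\delta^{n+5-l})$. The stock $S_0$ consists of $m$ identical *reserves*, said to be of type 0, and two *twins* of each type $l=1,\dots,n$:

| spare | slope | offset |
|---|---|---|
| reserve | $1$ | $\gamma_0=g_0-\omega-\eta B$ |
| low twin of type $l$ | $p_l$ | $\gamma_l=g_l-p_l(1+\delta)\omega$ |
| high twin of type $l$ | $p_l+\xi_l$ | $\gamma_l+\xi_l(s_{m+l}-ld\omega)$ |

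All offsets lie in $[0,\gamma_0]$, and $\gamma_0=O(\delta^m)$. Integrating power series gives the $s_k$ to polynomially many bits, so the associated renewal problem can be written down in polynomial time.

The stock is designed so that a burst of $n$ early failures uses one twin of each type, with the failure times determining which. The surviving twins then determine when it first pays to use a reserve.

To fix the decision at time 0 we add a *starter*, with slope 0 and offset 1. At that time it is worth $1+Y(S_0,0)$, whereas every other action is worth $O(\delta)$. By Proposition 1, every optimal renewal policy begins with the starter and continues with $S_0$.

For $S\subseteq S_0$ let $a_{(1)}\ge a_{(2)}\ge\cdots$ be its slopes, followed by zeros. The *rank* of a spare is its position in this list, and passing has rank $|S|+1$. Put

$$F(S,u)=\sum_{k\ge1}a_{(k)}\sigma_k(u).$$

Values that are linear in the ordered slopes are familiar from sequential assignment [1], [3].

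**Proposition 2:** If $S\subseteq S_0$ contains at least $m-2$ reserves, then for all $u$

$$Y(S,u)=\gamma_0\delta(1-u)+F(S,u)+O(\delta^{2m-3}).$$

Proof: Let $S$ contain $m'$ reserves. The policy that always takes rank 1 earns $F(S,u)$ from the slopes. It earns the offset $\gamma_0$ at each of the first $m'$ points, and the expected number of further points is $O(\delta^{m'+1})$. This proves the lower bound.

No policy earns more than $\gamma_0\delta(1-u)$ from offsets in expectation, so it remains to bound the earnings from slopes. Suppose that at a point $v$, with stock $S'$, a policy takes the action $j$ of rank $r$. The quantity $a_jx(v)+F(S'-j,v)$ exceeds the corresponding quantity for rank 1 by

$$A=\sum_{k<r}\big(a_{(k)}-a_{(k+1)}\big)\big(\sigma_k(v)-x(v)\big),$$

where the slopes are those of $S'$. Applying $P$ to the quantity for rank 1 gives $F(S',\cdot)$. By telescoping, the expected earnings from slopes therefore equal $F(S,u)$ plus the expected sum of $A$ over all points.

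Let $U_i$ be the $i$th point after $u$. The slope differences are nonnegative and sum to at most 1, so (3) gives $A\le(\delta-U_i)^+$ at $U_i$. If $i\le m'$, at least $m'-i+1$ reserves remain. The differences with $k\le m'-i$ then vanish, and $A\le(\delta^{m'-i+1}-U_i)^+$. Since $\mathbb E(c-U_i)^+\le\delta^ic^{i+1}/(i+1)!$, the expected sum is at most

$$\sum_{i=1}^{m'}\frac{\delta^{\,i+(i+1)(m'-i+1)}}{(i+1)!}+\sum_{i>m'}\frac{\delta^{2i+1}}{(i+1)!}.$$

The exponent in the first sum is $2m'+1+(i-1)(m'-i)$. Hence the total is at most $\delta^{2m'+1}\le\delta^{2m-3}$. Q.E.D.

Define the *score* of an action $j$ of rank $r$ by

$$R_j(S,u)=a_ju+\gamma_j-\sum_{k\ge r}\big(a_{(k)}-a_{(k+1)}\big)s_k.\tag{4}$$

Passing has score zero. If $S$ has at least $m-1$ reserves, only terms with $k\ge m-1$ occur in (4). For $u$ in the window, Proposition 2 and (3) then give

$$a_jx(u)+\gamma_j+Y(S-j,u)=Y(S,u)+R_j(S,u)+O(\delta^{2m-3}).\tag{5}$$

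Call an action *nearly best* if its score is within $\delta^{2m-4}=\delta^{n+15}\omega$ of the largest. For such $S$ and $u$, (5) and Proposition 1 show that every optimal action is nearly best, in both the assignment problem and the renewal problem.

Distinct slopes differ by $\Omega(\delta^{n+4})$. So for a given stock, the set of times at which two different categories of the assignment problem (passing included) are nearly best has measure

$$O(\delta^{11}\omega).\tag{6}$$

Call $S\subseteq S_0$ *regular* if it contains at least $m-1$ reserves and at least one twin of each type. For regular $S$, let $m+i+h_i$ be its number of spares of types $0,\dots,i$. Then $h_0\in\{-1,0\}$ and $h_i-h_{i-1}\in\{0,1\}$. Let $i^*$ be the least $i$ with $h_i=1$; both twins of that type are then present. If there is no such $i$, put $i^*=n+1$. We regard passing as type $n+1$.

For $b\in\{0,1\}^n$, let $T(b)$ consist of the $m$ reserves and one twin of each type $l$, namely the high twin if $b_l=1$ and the low twin otherwise.

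**Proposition 3:** Let $S$ be regular and let $u$ lie in the window.

(a) A nearly best action is either of type $i^*$ or a reserve. It can be a reserve only if $S$ has $m$ reserves and $u>\omega-(n+1)\delta\omega$.

(b) If $S$ has $m$ reserves and $i^*=l\le n$, the score of the high twin of type $l$ minus that of the low twin is $\xi_l(u-ld\omega)$.

(c) If $S=T(b)$, the score of a reserve is $u-\omega+\eta(w\cdot b-B)$.

Proof: The high twin of type $l$, if present, has rank at least $m+l-1$. Thus $\xi_l$ enters any score with coefficient $O(\delta^{m+l-2})$. Dropping $\eta B$ and all terms in the $\xi_l$ therefore changes each score by $O(\eta/\delta)=O(\delta^2\omega)$. The score of type $i$ then becomes

$$R^i=d\sum_{k=i}^n\big(s_{m+k}-s_{m+k+h_k}\big)+\phi_i,$$

where $\phi_0=u-\omega$ and $\phi_i=p_i(u-\omega-\delta\omega)$ for $1\le i\le n+1$. Consider

$$R^i-R^{i+1}=d\big(s_{m+i}-s_{m+i+h_i}\big)+\phi_i-\phi_{i+1}.$$

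If $h_i\ne0$, the first term has the sign of $h_i$ and size $\Omega(\omega/\delta)$, so it dominates. If $h_i=0$ and $i\ge1$, the difference is $d(u-\omega-\delta\omega)\le-\Omega(\delta\omega)$. Hence $R^1,\dots,R^{n+1}$ rise until $i^*$ and then fall, in steps of size $\Omega(\delta\omega)$. These steps exceed both the terms dropped and the tolerance $\delta^{2m-4}$.

If $h_0=-1$, the step from $R^0$ to $R^1$ is also such a rise. If $h_0=0$, then $R^0-R^1=d(u-\omega+n\delta\omega)$, which is at most $-d\delta\omega$ for $u\le\omega-(n+1)\delta\omega$. This proves (a).

In (b) the twins have ranks $m+l$ and $m+l+1$, so the sums in (4) differ by $\xi_ls_{m+l}$. In (c) the sum in (4) equals

$$g_0-\sum_lb_l\xi_l(s_{m+l-1}-s_{m+l})=g_0-\eta\,w\cdot b.$$

Substituting the offsets proves both statements. Q.E.D.

Suppose now that, starting from $S_0$, only nearly best actions are taken in the window. Proposition 3 has three consequences.

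First, the stock stays regular throughout the window.

Second, a twin is used there only when the stock has more than $m+n$ spares, and a pass occurs only when it has at most $m+n$. In particular, no pass occurs at the first $n$ points in the window.

Third, let the first $n$ points satisfy $U_n\le\omega-(n+1)\delta\omega$. Then a twin of type $l$ is used at $U_l$. If no $U_l$ is within $O(\delta^{11}\omega)$ of $ld\omega$, the resulting stock is $T(b)$, where

$$b_l=1\quad\text{if and only if}\quad U_l<ld\omega.\tag{7}$$

By placing each $U_l$ at distance between $d\omega/4$ and $d\omega/3$ from $ld\omega$, we see that every $T(b)$ is reached before time $(1-d/2)\omega$ with positive probability.

**Theorem 1:** For every rational $\rho\in[0,1)$ and every $n\ge2$ there is a renewal problem, with one unlimited category and $4n+21$ other spares, that has the following property. There are $2^n$ stocks $T_k$ and $2^n$ disjoint closed time intervals $I_k$ such that

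(i) every optimal policy holds $T_k$ at the beginning of $I_k$ with positive probability;

(ii) with stock $T_k$, the optimal category is unique at each end of $I_k$ and differs between the two ends.

Proof: Take $L=n$, $w_l=2^{l-1}$ and $B=0$. For $0\le k<2^n$ let $T_k=T(b)$, where $w\cdot b=k$. Let $I_k$ have center $\omega-k\eta$ and length $2\eta/3$. Statement (i) follows from the preceding paragraph. By Proposition 3(a) only passing and a reserve can be nearly best. By (c) the reserve has score $-\eta/3$ at one end of $I_k$ and $\eta/3$ at the other. Q.E.D.

## 3. Finite Supply with Partial Rebate

An instance of Subset Sum consists of positive integers $A_1,\dots,A_N$ and a positive integer target $A_0$. Deciding whether some subset has sum $A_0$ is NP-complete [8], and counting such subsets is #P-complete (see [6]). The reductions in this section are polynomial-time Turing reductions.

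Reading a count from the values of nearly equal instances is a device used in [9] and [12]. Teng and Yang [12] also isolate a subset sum by finite differences, and pass from values to decisions by bisection on a sure alternative. We use the same two steps.

**Theorem 2:** Fix a rational $\rho\in[0,1)$. Given a renewal problem with exactly one unlimited category, and a positive tolerance in binary, it is #P-hard to compute the minimal expected cost within that tolerance.

Proof: Put $n=3N$ and $M=1+\sum_{i=0}^NA_i$, and let

$$w_{3i-2}=2^{2i-1}M,\qquad w_{3i-1}=A_i,\qquad w_{3i}=2^{2i}M,\qquad B=A_0+\sum_{i=1}^Nw_{3i}.$$

Then $w\cdot b=B$ exactly when each triple of $b$ has the form $(0,*,1)$ and the middle entries solve the instance. Let $\nu$ be the number of such $b$.

For such a $b$, condition (7) confines the $i$th triple of points to the interval $((3i-2)d\omega,\,3id\omega)$. It also prescribes the side of the midpoint on which the middle point lies. By symmetry, the ordered $n$-tuples satisfying (7) have volume

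$$v=\big((2d\omega)^3/12\big)^N=\Omega(\omega^n),$$

whichever solution $b$ is taken.

For $|c-\omega|\le\eta$, add a spare $z$ with reward $\delta^m(c-x(u))$, and put

$$D(c)=Y(S_0+z,0)-Y(S_0,0).$$

This reward is negative after the window and at most $\delta^{2m}$ in absolute value within it. So adding $z$ to any stock changes $Y$ by at most $\delta^{2m}$. By (5), an optimal policy $\pi'$ for $S_0+z$ takes nearly best actions in the window, if we count the use of $z$ as a pass. So does an optimal policy $\pi$ for $S_0$. With $\tau$ the time of the first pass, infinite if there is none,

$$\delta^m\,\mathbb E_\pi(c-x(\tau))^+\le D(c)\le\delta^m\,\mathbb E_{\pi'}(c-x(\tau))^+.\tag{8}$$

For the left side, modify $\pi$ to use $z$ at its first pass if the reward is positive. For the right side, modify $\pi'$ to pass in place of using $z$, and note that the reward of $z$ decreases with time.

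Let the *greedy* policy be the one that always takes the largest score, starting from $S_0$. Let $\Gamma$ be the set of $u_1<\dots<u_{n+1}$ in the window for which it passes at $u_{n+1}$, and put

$$J(c)=\int_\Gamma(c-u_{n+1})^+\,du_1\cdots du_{n+1}.$$

Apply (6) to each coordinate in turn, with the stock that the greedy policy holds there. Outside a set of volume $O(\delta^{11}\omega^{n+1})$, both $\pi$ and $\pi'$ agree with the greedy policy at the first $n+1$ points in the window.

Neither policy passes at the first $n$ of these points. The window contains $n+2$ or more points with probability $O((\delta\omega)^{n+2})$. In the window, the joint density of the first $n+1$ points is $\delta^{n+1}(1+O(\delta\omega))$, and $x(u)=u+O(\delta\omega^2)$. Since $\delta^{m+n+1}=\omega$, (8) yields

$$D(c)=\omega\big[J(c)+O(\delta^{11}\omega^{n+2})\big].\tag{9}$$

For a function $f$ of $c$, write

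$$\Delta f=f(\omega-\eta)-2f(\omega-\eta/2)+2f(\omega+\eta/2)-f(\omega+\eta).$$

Applied to $(c-u)^+$, this gives a function of $u$ consisting of a positive triangle on $[\omega-\eta,\omega]$ and a negative triangle on $[\omega,\omega+\eta]$. Each has area $\eta^2/4$.

The part of $\Gamma$ with $u_n>\omega-(n+1)\delta\omega$ contributes $O(\eta^2\delta\omega^n)$ to $\Delta J$. For smaller $u_n$ the greedy policy reaches $T(b)$, with $b$ given by (7). By Proposition 3 it then passes exactly when

$$u_{n+1}<\omega-\eta(w\cdot b-B),$$

apart from ties. Now $w\cdot b-B$ is an integer. If it is negative, both triangles are included and they cancel. If it is positive, neither is included. If it is zero, only the positive triangle is included. Together with (9), this gives

$$\Delta D=\tfrac14\,\omega\eta^2v\,\big[\nu+O(\delta)\big].$$

Finally, let $W(c)$ be the minimal expected cost of the renewal problem associated with $S_0$, $z$ and the starter. By Proposition 1,

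$$W(c)=V_0(0)-\varepsilon\,[1+Y(S_0,0)+D(c)]+O(\varepsilon^2/\delta).$$

Four values of $W$, each known within $O(\varepsilon^2/\delta)$, therefore give $\Delta D$ within $O(\varepsilon/\delta)$. We have $\omega\eta^2v=\Omega(\delta^{3n^2+30n+69})$, while $\varepsilon=\delta^{4n^2+80n+400}$. So they give $\nu$ within $O(\delta)$, and rounding recovers it. Q.E.D.

**Theorem 3:** Under the conditions of Theorem 2, it is #P-hard to find a category $j$ for which $Q_j(S,0)$ is within the tolerance of $V(S,0)$.

Proof: Take one of the four problems in the preceding proof. Its minimal cost $W$ lies in $[V_0(0)-5\varepsilon,\,V_0(0)]$. For $K$ in this interval, add one spare of price $K/(1-\rho)$ and rate $\varepsilon^2$. Starting with this spare and continuing optimally costs $K+O(\varepsilon^2)$.

Whenever the new spare is used, it costs at least $K$ net of any refund. A policy that uses it at a time $u'\ge u$ could instead finish with standard spares, at expected cost $V_0(u')\le V_0(u)$. So its presence lowers each $V(S',u)$ by at most

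$$(V_0(u)-K)^+\le(5\varepsilon-\delta u)^+.$$

Since $\lambda_j\le2\delta$, (1) shows that its presence lowers each of the original $Q_j(S,0)$ by at most $25\varepsilon^2$.

Ask for a first component with tolerance $\varepsilon^2$. If the answer is the new spare, then $K\le W+O(\varepsilon^2)$. Otherwise $W\le K+O(\varepsilon^2)$. Bisection on $K$ thus finds $W$ within $O(\varepsilon^2)$ in polynomially many steps, and this suffices to recover $\nu$. Q.E.D.

Remark 1: At $\rho=1$ the equations (2) are singular, and sorting by $\lambda_jC_j$ gives an optimal policy [4]. The range of $\rho$ in Theorem 3 is therefore the largest possible within $[0,1]$, unless every #P function is computable in polynomial time.

Remark 2: The cost differences in these constructions are exponentially small. The theorems are evidence against running times polynomial in the input length and the number of digits required. They do not exclude running times polynomial in the reciprocal of the tolerance.

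## 4. Elimination of Categories

With unlimited supplies, Proposition 2 of [4] and the theorem of Smith [11] give simple conditions under which a category can be discarded. We show that with finite supplies no condition that is both necessary and sufficient can be checked in polynomial time, unless P = NP.

**Theorem 4:** Let $\rho=0$. Given a renewal problem with three unlimited categories and a finite stock, it is NP-hard to decide whether deleting a designated unlimited category raises the minimal expected cost.

Proof: We first turn Subset Sum into a pair of inequalities. We then arrange that the standard category is used only when the surviving twins satisfy both.

*The inequalities.* Put $n=3N$ and

$$c_l=1-\frac{k+1}{k(k+2)},\qquad\text{where } k=m+l-1.$$

Then $\tfrac12<c_1<\dots<c_n<1$. Let $\theta$ be the smallest difference $c_{l+1}-c_l$, let $A=\sum_{i=0}^NA_i$, and let $M=8A/\theta^2$. For the $i$th triple of indices, write $c<c'<c''$ for its three values of $c_l$, put $y_i=A_i(1-c)/(c''-c)$, and define

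$$w_{3i-2}=M^i(c''-c')+A_i-y_i,\qquad w_{3i-1}=M^i(c''-c),\qquad w_{3i}=M^i(c'-c)+y_i.$$

These weights exceed 1 and are $O(1)$. Put $w'_l=c_lw_l$ and

$$B=\sum_iw_{3i-1}+A_0-\tfrac12,\qquad B'=\sum_iw'_{3i-1}+A_0+\tfrac12.$$

Call $b$ *good* if $w\cdot b\ge B+\frac12$ and $w'\cdot b\le B'-\frac12$. Call it *bad* if $w\cdot b\le B-\frac12$ or $w'\cdot b\ge B'+\frac12$.

Changing the $i$th triple of $b$ from $(0,1,0)$ to $(1,0,1)$ adds $A_i$ to both $w\cdot b$ and $w'\cdot b$. So a vector made of these two patterns is good if its triples $(1,0,1)$ select a solution of the instance, and is bad otherwise.

For any other vector, let $i$ index the last triple with a different pattern. The term in $M^i$ then either falls short of that in $B$ by at least $\theta M^i$, or exceeds that in $B'$ by at least $\theta M^i/2$. The higher powers of $M$ match, and the lower powers offset at most $M^{i-1}$. All remaining terms, including the halves, total at most $2A/\theta$. By the choice of $M$ the vector is bad. Thus every $b$ is good or bad, and a good $b$ exists exactly when the instance is solvable.

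*A statistic of the stock.* Build $S_0$ from $w$ and $B$. For a function $f$ of time put

$$\Lambda f=\delta(1-\omega)\,(f-Pf)(\omega)-(Pf-P^2f)(\omega),$$

and let $H(S)=\Lambda Y(S,\cdot)$. By (3), for $m\le k\le2m$,

$$\Lambda\sigma_k=\delta s_k\Big(1-\frac{k+1}{k(k+2)}+O(\delta)\Big)>0.$$

Let $T'(b)$ be $T(b)$ with one reserve removed. Let $H_0$ be the result of applying $\Lambda$ to $\gamma_0\delta(1-u)+F(T'(0),u)$, and put $\Theta=H_0+\delta\eta B'$. Like the $s_k$, this number can be computed to polynomially many bits in polynomial time. The twin of type $l$ has rank $m+l-1$ in $T'(b)$, so Proposition 2 gives

$$H(T'(b))-\Theta=\delta\eta\,[\,w'\cdot b-B'+O(\delta)\,].\tag{10}$$

Any other regular stock $S$ has at least $m+n$ spares. Its ordered slopes are at least those of $T'(0)$, they agree in the first $m-1$ places, and $a_{(m+n)}\ge d$. Hence

$$H(S)-\Theta\ge d\,\Lambda\sigma_{m+n}-O(\delta\eta)\ge\Omega(\omega).\tag{11}$$

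*Two further categories.* Let $\psi_1=P1$ and $\psi_2=P^21$. Then $\psi_1'(u)=-\delta e^{-\delta(1-u)}$ and $\psi_2'(u)=\delta(1-u)\psi_1'(u)$. Choose rationals $K_1,K_2=O(1)$ with

$$\delta K_1=\psi_1(\omega)+O(\varepsilon^2),\qquad \tfrac12\delta^2K_2=-\psi_2(\omega)-\varepsilon\Theta+O(\varepsilon^2).$$

To the renewal problem associated with $S_0$ and the starter, add two unlimited categories with

$$\lambda_\pm=\delta\pm\varepsilon^2,\qquad C_\pm=1\mp\varepsilon^2K_1-\tfrac12\varepsilon^4K_2.$$

Proposition 1 applies to this problem. The designated category is the standard one.

Let $M_1(S,u)$ and $M_2(S,u)$ be the first two derivatives of $P_\lambda V(S,\cdot)(u)$ in $\lambda$ at $\lambda=\delta$, with the function $V$ held fixed. The first three derivatives are $O(1)$ near $\delta$, so

$$Q_\pm-Q_{\rm std}=\pm\varepsilon^2(M_1-K_1)+\tfrac12\varepsilon^4(M_2-K_2)+O(\varepsilon^6).\tag{12}$$

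Differentiating the exponential density gives $\delta M_1=(P-P^2)V$ and $\frac12\delta^2M_2=-(P^2-P^3)V$. Using Proposition 1 together with $V_0-PV_0=1$ and $PZ=Y$, we obtain

$$\delta(M_1-K_1)=\psi_1(u)-\psi_1(\omega)-\varepsilon(Y-PY)(u)+O(\varepsilon^2),\tag{13}$$

$$\tfrac12\delta^2(M_2-K_2)=\psi_2(\omega)-\psi_2(u)+\varepsilon(PY-P^2Y)(u)+\varepsilon\Theta+O(\varepsilon^2).\tag{14}$$

Suppose that $M_1-K_1=O(\varepsilon^2)$ at $u$. Since $Y=O(\delta)$, (13) forces $u=\omega+O(\varepsilon)$. Consequently

$$\psi_2(u)-\psi_2(\omega)=\delta(1-\omega)[\psi_1(u)-\psi_1(\omega)]+O(\varepsilon^2).$$

The functions $Y$, $PY$ and $P^2Y$ have Lipschitz constants $O(\delta)$. Substituting (13) into (14) therefore gives

$$\tfrac12\delta^2(M_2-K_2)=\varepsilon[\Theta-H(S)]+O(\varepsilon^2).\tag{15}$$

We draw two conclusions.

(A) If the standard category is optimal at $(S,u)$, then $u=\omega+O(\varepsilon)$ and $H(S)\le\Theta+O(\varepsilon)$. Indeed, both expressions (12) are nonnegative, so $M_1-K_1=O(\varepsilon^2)$ and $M_2-K_2\ge-O(\varepsilon^2)$. Now use (15).

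(B) If $H(S)\le\Theta-\delta\eta/3$, then the standard category is strictly better than both new ones on an open interval within $O(\varepsilon)$ of $\omega$. Indeed, by (13) the continuous function $M_1-K_1$ has a zero at some $u=\omega+O(\varepsilon)$. At that zero (15) makes both expressions (12) positive, and they are continuous in $u$.

*Conclusion.* Suppose that $b$ is good. Under any optimal policy the following events occur together with positive probability. The stock $T(b)$ is reached before time $(1-d/2)\omega$. The next failure falls in $(\omega-\eta/3,\omega-\eta/4)$, where a reserve has score at least $\eta/6$ and is therefore used. The failure after that falls in the interval which (10) and (B) provide for $T'(b)$. There Proposition 3(a) excludes all spares of the stock, so the standard category is used. Since every optimal policy uses it with positive probability, deleting it raises the minimal cost.

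Conversely, suppose that a sequence of optimal actions uses the standard category at $(S,u)$. By (A), $u=\omega+O(\varepsilon)$ lies in the window, so $S$ is regular. By (A), (10) and (11), $S=T'(b)$ for some $b$ with $w'\cdot b\le B'+O(\delta)$.

Using a twin in the window leaves at least $m+n$ spares. So $T'(b)$ arose from $T(b)$ by the use of a reserve, no later than $\omega+O(\varepsilon)$. That action was nearly best, and Proposition 3(c) gives $w\cdot b\ge B-O(\delta)$. Hence $b$ is not bad, and so it is good.

If the instance has no solution, an optimal policy therefore almost surely never uses the standard category, and deleting it changes nothing. Q.E.D.

Remark: The saving due to the designated category is positive exactly when the Subset Sum instance is solvable. So for these problems no polynomial-time algorithm approximates that saving within any multiplicative factor, unless P = NP.
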